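\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bd{\mathbf{d}}
\def\bp{\mathbf{p}}\def\be{\mathbf{e}}\def\bL{\mathbf{L}^2(\Omega)}
\def\mU{\mathcal{U}}\def\mD{\mathcal{D}}\def\mC{\mathcal{C}}
\def\mB{\mathcal{B}}\def\mK{\mathcal{K}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}\def\supp{\operatorname{supp}}
\def\dfs{\delta_{\rm fs}}\def\dun{\delta_{\rm un}}

\begin{document}

\title{Thresholds for Full Stability and for Uniqueness of Nash Equilibria
in Semilinear Elliptic Tracking Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Several players with box constraints and control cost
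$\zeta$ steer the state of a semilinear elliptic equation towards their own
targets. The nonlinearity is so weak that each player solves a strongly convex
problem. We ask how far apart the targets must be before full stability or
uniqueness of the Nash equilibrium can fail. For a linear equation neither ever
fails. For every nonlinearity that is not affine on the range of the states, we
show that full stability is first lost at distance of order $\zeta^{1/2}$, even
if the costs may be rescaled. Uniqueness and global Lipschitz stability last
longer by a power of $\zeta$, but two fully stable equilibria can coexist at
distance of order $\zeta^{1/3}$. In one space dimension, $\zeta^{1/3}$ is the
exact order of the uniqueness threshold.

\section{Introduction}

In a standard model of competitive control, $m$ players act on one elliptic
equation. Each of them minimizes the squared $L^2$-distance from the state to a
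private target, plus a quadratic control cost with weight $\zeta>0$. If the
equation is linear, the game reduces to one strongly convex optimization problem;
see \cite{HSK} and \cite[Section~2.1]{KP}. Its equilibrium is then unique and
stable for all targets and all $\zeta$. For semilinear equations, Qui and
Wachsmuth \cite{QW} proved that variational Nash equilibria exist. They also
characterized full stability, in the sense of Mordukhovich and Nghia \cite{MN},
by the positivity of a quadratic form that couples all the players.

This paper asks how much disagreement between the players such a game tolerates.
We work in a regime where each cost is strongly convex in its owner's control,
for every $\zeta$. If the targets coincide, the equilibrium is then unique and
fully stable. Let $\dfs(\zeta)$ be the least distance between the targets at
which an equilibrium can fail to be fully stable. Let $\dun(\zeta)$ be the least
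distance at which there can be two equilibria. Unless the nonlinearity is affine
on the range of the states, we prove for small $\zeta$ and in dimension $N\le3$
that
$$
 c\,\zeta^{1/2}\le\dfs(\zeta)\le C\zeta^{1/2},\qquad
 c\,\zeta^{1/2-\gamma}\le\dun(\zeta)\le C\zeta^{1/3}
$$
with some $\gamma>0$. For $N=1$ we obtain $\gamma=1/6$, so both thresholds are
determined up to constants. For $N=2,3$ we do not determine the exact order of
$\dun$. In all three dimensions, an arbitrarily weak nonlinearity and an
arbitrarily small disagreement can destroy uniqueness once control is cheap. Also,
there is a range of disagreements in which the equilibrium is always unique and
Lipschitz stable, although full stability can fail under every rescaling of the
costs.

Existence results for elliptic games can be found in \cite{BK,FM,QW}. The
uniqueness result closest to ours is due to Karl and P\"orner \cite{KP}. They
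treat a linear equation with different observation regions and prove strong
monotonicity for sufficiently large control cost. Our lower bound for $\dfs$ is an
adaptation of their argument. Our upper bound for $\dfs$ shows that monotonicity,
even with the weights of Rosen \cite{Ro}, is unavailable beyond the order
$\zeta^{1/2}$. Local stability criteria without monotonicity are given for
finite-dimensional games in \cite{DDZ,TZ}. For a single player, a bound on the
adjoint state ensures unique global optimality \cite{ADH}, and our convexity
assumption is a condition of this type. Pighin \cite{Pi} and Christof and
Hafemeyer \cite{CH} showed that nonconvex tracking problems can have several
minimizers. The nonuniqueness found here has a different cause, since every best
response is unique. We know of no earlier result that gives the order of either
threshold or separates the two.

Our proof of uniqueness reduces the difference of two equilibria to one
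fourth-order equation. This is the equation of a plate on an elastic foundation
whose stiffness is an arbitrary function between $0$ and $M\sim1/\zeta$. We need
to bound the total absolute reaction of the foundation to a unit load. The energy
estimate gives $M^{1/2}$, which corresponds to the monotonicity threshold. We
improve it to $M^{1/2-\gamma}$, and to $M^{1/3}$ for $N=1$. The same quantity
governs the pointwise stability of smoothing splines; compare \cite{AHW}. The two
equilibria are built from the configuration that is extremal for $N=1$, namely a
layer of width $\zeta^{1/3}$ that acts as a hinge.

Section~2 describes the game and collects the facts we use. Section~3 determines
the threshold for full stability. Section~4 proves uniqueness and Lipschitz
stability beyond that threshold. Section~5 constructs two fully stable equilibria
and combines the results. Section~6 states what remains open.

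\section{Preliminaries}

\subsection{The tracking game}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Hilbert norm and inner product of
both $L^2(\Omega)$ and $\bL=L^2(\Omega)^m$, where $m\ge2$. Given $\zeta\in(0,1)$
and targets $\bd=(d_1,\dots,d_m)\in\bL$, player $k$ solves
\begin{equation}\label{game}
\begin{cases}
 \mbox{Minimize}\quad
 J_k(\bu)=\dfrac12\|y_\bu-d_k\|^2+\dfrac\zeta2\|u_k\|^2\\[2mm]
 \mbox{subject to}\quad
 u_k\in\mU^k_{ad}=\{v\in L^2(\Omega)\mid\alpha_k\le v\le\beta_k\ \mbox{a.e.}\},
\end{cases}
\end{equation}
where $\bu=(u_1,\dots,u_m)$ and $y_\bu$ is the solution of
\begin{equation}\label{state}
 -\Delta y+f(y)=u_1+\dots+u_m\ \mbox{ in }\Omega,\qquad
 y=0\ \mbox{ on }\Gamma=\partial\Omega.
\end{equation}
The adjoint state $\varphi_{k,\bu}\in H^1_0(\Omega)$ of player $k$ solves
\begin{equation}\label{adjoint}
 -\Delta\varphi+f'(y_\bu)\varphi=y_\bu-d_k,
\end{equation}
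and $F_k(\bu):=\nabla_{u_k}J_k(\bu)=\zeta u_k+\varphi_{k,\bu}$. We put
$F=(F_1,\dots,F_m)$ and $\mU_{ad}=\prod_k\mU_{ad}^k$, and we denote by $P_k$ the
projection of $\R$ onto $[\alpha_k,\beta_k]$.

\begin{Definition}
A \emph{variational Nash equilibrium with tilt} $\bu^*\in\bL$ is a solution of
$\bu^*\in F(\bu)+N(\bu;\mU_{ad})$, where $N(\cdot\,;\mU_{ad})$ is the normal cone.
Equivalently,
\begin{equation}\label{proj}
 u_k=P_k\big((u_k^*-\varphi_{k,\bu})/\zeta\big),\qquad k=1,\dots,m.
\end{equation}
We call it an \emph{equilibrium} for short, and the tilt is zero unless it is
mentioned. The \emph{disagreement} of the targets is
$\delta(\bd)=\max_{j,k}\|d_j-d_k\|$.
\end{Definition}

\subsection{Assumptions and auxiliary results}

The following three assumptions hold throughout.

\smallskip
\textbf{(A1)} $\Omega\subset\R^N$, $N\in\{1,2,3\}$, is a bounded domain with
$C^\infty$ boundary, and $\alpha_k<0<\beta_k$ are constants.

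\smallskip
\textbf{(A2)} $f\in C^\infty(\R)$, $f(0)=0$ and $f'\ge0$.

\smallskip
Let $y^\alpha$ and $y^\beta$ be the states of the controls
$(\alpha_1,\dots,\alpha_m)$ and $(\beta_1,\dots,\beta_m)$. By comparison,
$y^\alpha\le y_\bu\le y^\beta$ for $\bu\in\mU_{ad}$. The range of the admissible
states is therefore $I=[\min y^\alpha,\max y^\beta]$. Let $C_\Omega$ be the norm of
the inverse Dirichlet Laplacian from $L^2(\Omega)$ to $L^\infty(\Omega)$.

\smallskip
\textbf{(A3)} A number $\rho>\sup_{\bu\in\mU_{ad}}\|y_\bu\|$ is fixed, and
$4\rho\,C_\Omega\max_I|f''|\le1$.

\smallskip
Targets are taken from $\mD=\{\bd\in\bL\mid\|d_k\|<\rho\mbox{ for all }k\}$. For a
given $f$, such as $y^3$ or $e^y-1$, (A3) can be met whenever the boxes are small.
For given boxes, it can be met after multiplying $f$ by a small positive number.
The letters $c,C$ denote positive constants that depend only on
$\Omega,f,m,\alpha_k,\beta_k,\rho$. They never depend on $\zeta$ or $\bd$.

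We recall some standard elliptic theory; see \cite{GT}. Put
$Y=H^2(\Omega)\cap H^1_0(\Omega)$. Since $N\le3$, the space $H^2(\Omega)$ is an
algebra, and composition with a smooth function maps its bounded sets to bounded
sets. It embeds in $W^{1,6}(\Omega)$, and compactly in $C(\bar\Omega)$. For a
measurable $a$ with $0\le a\le\max_If'$, let $A_a=-\Delta+a$ with Dirichlet
conditions, and let $S_a=A_a^{-1}$. The operator $S_a$ is self-adjoint and
satisfies $|S_av|\le S_0|v|$. Its kernel has a positive lower bound on each compact
subset of $\Omega\times\Omega$. Uniformly in $a$,
\begin{equation}\label{ell}
 \|S_av\|_Y\le C\|v\|,\qquad \|S_av\|\le C\|v\|_{H^{-1}},\qquad
 \|S_a\operatorname{div}G\|_\infty\le C\|G\|_{L^6}.
\end{equation}
The map $\bu\mapsto y_\bu$ is Lipschitz from $\mU_{ad}$ to $Y$. We abbreviate
$S_\bu=S_{f'(y_\bu)}$.

\begin{Lemma}\label{LemConv}
Let $\bd\in\mD$ and $\bu\in\mU_{ad}$. Then
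\begin{equation}\label{phi}
 \|\varphi_{k,\bu}\|_\infty\max_I|f''|\le\tfrac12,\qquad
 \|\varphi_{k,\bu}\|_Y\le C,\qquad
 \|\varphi_{j,\bu}-\varphi_{k,\bu}\|_Y\le C\delta(\bd).
\end{equation}
The function $H_{k,\bu}=1-\varphi_{k,\bu}f''(y_\bu)$ takes values in
$[\frac12,\frac32]$, and
\begin{equation}\label{der}
 F_k'(\bu)\bv=\zeta v_k+S_\bu\big(H_{k,\bu}S_\bu(v_1+\dots+v_m)\big).
\end{equation}
In particular, $J_k$ is strongly convex in $u_k$ on $\mU_{ad}$, and the variational
Nash equilibria are exactly the classical ones.
\end{Lemma}
\begin{proof}
We have $\varphi_{k,\bu}=S_\bu(y_\bu-d_k)$ and $\|y_\bu-d_k\|\le2\rho$. This gives
\eqref{phi}. Differentiating \eqref{state} and \eqref{adjoint} gives \eqref{der}.
Hence $\nabla^2_{u_ku_k}J_k(\bu)(v,v)\ge\zeta\|v\|^2$.
\end{proof}

Our examples are obtained by choosing the adjoint states first.

\begin{Lemma}\label{LemPres}
Let $\varphi_1,\dots,\varphi_m\in Y$ and put
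\begin{equation}\label{pres}
 u_k=P_k(-\varphi_k/\zeta),\qquad d_k=y_\bu-A_{f'(y_\bu)}\varphi_k.
\end{equation}
Then $\bu$ is an equilibrium for $\bd$, and
$\delta(\bd)\le C\max_k\|\varphi_k\|_Y$. If $\max_k\|\varphi_k\|_Y\le c$, then
$\bd\in\mD$.
\end{Lemma}
\begin{proof}
By \eqref{adjoint}, $\varphi_{k,\bu}=\varphi_k$, so \eqref{proj} holds. The other
claims follow from $\|d_k-y_\bu\|\le C\|\varphi_k\|_Y$ and the strict inequality in
(A3).
\end{proof}

Suppose that $f$ is not affine on $I$. Changing the signs of all controls, states
and targets replaces $f(y)$ by $-f(-y)$. We may therefore assume that $f''$ is
nonzero somewhere in $(0,\max y^\beta)$. In this case we always use the notation
\begin{equation}\label{base}
 a^\circ=f'(y^\beta),\qquad g^\circ=f''(y^\beta),\qquad
 A=A_{a^\circ},\qquad S=S_{a^\circ},
\end{equation}
and we fix an open ball $B$ with $\bar B\subset\Omega$ on which $g^\circ$ has no
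zero. Note that $a^\circ,g^\circ\in C^\infty(\bar\Omega)$.

\subsection{Full stability and the two thresholds}

As in \cite{QW}, let the parameter $\be$ consist of $L^2$-perturbations of the
targets and of the right-hand side of \eqref{state}, and of
$L^\infty$-perturbations of the bounds. An equilibrium $\bar\bu$ is \emph{fully
stable} if the map from $(\bu^*,\be)$ to the set of perturbed equilibria has a
single-valued localization $\vartheta$ around $(0,0)$ for $\bar\bu$ that satisfies,
for some $\kappa,\ell>0$,
$$
 \big\|\bu_1^*-\bu_2^*-2\kappa\big(\vartheta(\bu_1^*,\be_1)
 -\vartheta(\bu_2^*,\be_2)\big)\big\|
 \le\|\bu_1^*-\bu_2^*\|+\ell\|\be_1-\be_2\|.
$$
Such a $\vartheta$ is Lipschitz continuous. Replacing $J_k$ by $\lambda_kJ_k$ with
$\lambda_k>0$ leaves the equilibria unchanged, but it may affect their full
stability. We take $\lambda_k=1$ unless weights are mentioned. The weighted games
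satisfy the hypotheses of \cite{QW}, which gives the following.

\begin{Theorem}[{\cite[Theorems~3.3 and~4.12]{QW}}]\label{ThmQW}
An equilibrium exists for every tilt. An equilibrium $\bu$ with zero tilt is fully
stable for the costs $\lambda_1J_1,\dots,\lambda_mJ_m$ if and only if
$\sum_k\lambda_k(F_k'(\bu)\bv,v_k)>0$ for all nonzero $\bv$ in
$$
 \mC(\bu)=\{\bv\in\bL\mid v_kF_k(\bu)=0\mbox{ a.e. for all }k\}.
$$
\end{Theorem}

\begin{Definition}
With the convention $\inf\emptyset=\infty$, we put
\begin{align*}
 \dfs(\zeta)&=\inf\{\delta(\bd)\mid\bd\in\mD,
   \mbox{ some equilibrium is not fully stable}\},\\
 \dun(\zeta)&=\inf\{\delta(\bd)\mid\bd\in\mD,
   \mbox{ there is more than one equilibrium}\}.
\end{align*}
\end{Definition}

\section{The threshold for full stability}

The first theorem follows the monotonicity argument of \cite[Theorem~2.2]{KP}.

\begin{Theorem}\label{ThmMon}
There is $c>0$ with the following property. If $\bd\in\mD$ and
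$\delta(\bd)\le c\,\zeta^{1/2}$, then the equilibrium is unique and fully stable.
If $f$ is affine on $I$, this holds for every $\bd\in\mD$.
\end{Theorem}
\begin{proof}
Let $\bu\in\mU_{ad}$ and $\bv\in\bL$. Put $z_k=S_\bu v_k$ and $z=\sum_kz_k$. For any
index $j$, formula \eqref{der} gives
$$
 (F'(\bu)\bv,\bv)=\zeta\|\bv\|^2+\int_\Omega H_{j,\bu}z^2
 +\sum_{k\ne j}\int_\Omega(H_{k,\bu}-H_{j,\bu})z_kz.
$$
By \eqref{phi} and Young's inequality,
\begin{equation}\label{mon}
 (F'(\bu)\bv,\bv)\ge\zeta\|\bv\|^2-C\delta(\bd)^2\sum_{k\ne j}\|S_\bu v_k\|^2.
\end{equation}
The last term is absent if $f$ is affine on $I$. In both cases of the theorem we
obtain $(F'(\bu)\bv,\bv)\ge\frac\zeta2\|\bv\|^2$. So $F$ is strongly monotone on
$\mU_{ad}$, and Theorem~\ref{ThmQW} completes the proof.
\end{proof}

The order $\zeta^{1/2}$ is optimal, and weights do not improve it.

\begin{Theorem}\label{ThmNotFS}
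Let $f$ be not affine on $I$. For every sufficiently small $\zeta$ there are
$\bd\in\mD$ with $\delta(\bd)\le C\zeta^{1/2}$ and an equilibrium that is not fully
stable for any choice of weights $\lambda_1,\dots,\lambda_m>0$.
\end{Theorem}
\begin{proof}
Fix a ball $B'$ with closure in $\Omega\setminus\bar B$. Fix
$\chi\in C^2(\bar\Omega)$ that vanishes on $\Gamma\cup\bar B'$ and is positive
elsewhere. Fix nonnegative functions $\eta\in C_c^\infty(\Omega)$ and
$\chi_*\in C_c^\infty(B)$ with $\eta=1$ on $B'$ and $\chi_*\not\equiv0$. Let
$\eps=K\zeta^{1/2}$, with $K$ chosen below. We apply Lemma~\ref{LemPres} to
$$
 \varphi_1=-\eps(\chi+\chi_*)-\zeta(1-\zeta)\beta_1\eta,\qquad
 \varphi_k=-\eps\chi-\zeta(1-\zeta)\beta_k\eta\quad(k\ge2).
$$
For small $\zeta$ this gives $\bd\in\mD$ with $\delta(\bd)\le C\eps$ and an
equilibrium $\bu$. On $B'$ we have $u_k=(1-\zeta)\beta_k$ and $F_k(\bu)=0$. Hence
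every $\bv$ that vanishes outside $B'$ lies in $\mC(\bu)$. As $\zeta\to0$, we have
$u_k\to\beta_k$ a.e., so $y_\bu\to y^\beta$ in $Y$.

Let $h$ be the indicator function of $B'$ and put
$p_k=S_\bu(H_{k,\bu}S_\bu h)$. As $\zeta\to0$,
$$
 p_2\to p:=S^2h,\qquad (p_1-p_2)/\eps\to q:=S(\chi_*g^\circ Sh)\qquad\mbox{in }Y.
$$
On $B'$ we have $Ap=Sh>0$ and $Aq=0$. Moreover $q$ has no zero in $\Omega$, because
$\chi_*g^\circ Sh$ is nontrivial and has one sign. So $p$ and $q$ are linearly
independent in $L^2(B')$.

Put $R=1+\frac12(h,p)$. The Gram matrix of $p_2$ and $(p_1-p_2)/\eps$ in $L^2(B')$
converges to an invertible matrix that does not depend on $K$. For small $\zeta$
there is therefore $\xi\in L^2(B')$, extended by zero, with
$$
 (\xi,p_1)=-R,\qquad(\xi,p_2)=R,\qquad\|\xi\|\le C_0/\eps,
$$
where $C_0$ does not depend on $K$. Take $v_1=h/2+\xi$, $v_2=h/2-\xi$ and $v_k=0$
for $k\ge3$. Then $\bv\in\mC(\bu)$ and $\sum_kv_k=h$. For $k=1,2$,
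$$
 (F_k'(\bu)\bv,v_k)=\zeta\|v_k\|^2+\tfrac12(h,p_k)-R\le C_0^2/K^2-1+o(1)
 \qquad(\zeta\to0).
$$
With $K=2C_0$ both numbers are negative for small $\zeta$. The condition of
Theorem~\ref{ThmQW} then fails for all weights.
\end{proof}

\section{Uniqueness beyond full stability}

We first study a linear fourth-order problem. Let $a$ be as in Section~2.2. Let
$H\in H^2(\Omega)$ satisfy $\frac12\le H\le\frac32$ and $\|H\|_{H^2}\le C$. Let $V$
be any measurable function with $0\le V\le M$, where $M\ge1$. The form
\begin{equation}\label{form}
 \mB(p,w)=\int_\Omega\big(H^{-1}A_ap\,A_aw+Vpw\big)
\end{equation}
is symmetric and uniformly coercive on $Y$. For $x_*\in\Omega$ let $W\in Y$ be its
Green function, defined by $\mB(W,w)=w(x_*)$ for all $w\in Y$. Taking $w=W$ and
using $Y\subset C(\bar\Omega)$, we get
\begin{equation}\label{energy}
 W(x_*)>0,\qquad\|W\|_Y^2+\int_\Omega VW^2\le C.
\end{equation}
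The Cauchy--Schwarz inequality now gives $\int_\Omega V|W|\le CM^{1/2}$. We improve
this bound uniformly in $a,H,V$ and $x_*$.

\subsection{General case $N\le3$}

The idea is that the set where $W$ is small either has holes or carries little
energy. Counting holes over many scales is familiar from the theory of porous sets
\cite{KR}. Step~2 below is a simple sampling inequality of the kind found in
\cite{WR}.

\begin{Lemma}\label{LemGen}
There is a constant $\gamma\in(0,\frac16]$ such that
$\int_\Omega V|W|\le CM^{1/2-\gamma}$.
\end{Lemma}
\begin{proof}
Put $\tau=M^{-1/4}$, $D=\{x\in\Omega\mid|W(x)|\le\tau\}$ and
$\mu(E)=\int_{E\cap\Omega}(|\nabla^2W|^2+VW^2)$. By \eqref{energy}, we have
$\mu(\Omega)\le C$ and $\int_{\Omega\setminus D}V|W|\le CM^{1/4}$. It remains to
estimate the integral over $D$.

\emph{Step 1.} Let $Q$ be a cube of side $r\le1$ with
$\bar Q\subset\Omega\setminus\{x_*\}$. Let $\frac12Q$ be the concentric cube of
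side $r/2$. Choose a cutoff $0\le\eta\le1$ supported inside $Q$, with $\eta=1$ on
$\frac12Q$ and $|\nabla^i\eta|\le Cr^{-i}$ for $i=1,2$. Put
$G=r^{-1}|\nabla W|+r^{-2}|W|$. Then $\mB(W,\eta^4W)=0$ and
$|A_a(\eta^4W)-\eta^4A_aW|\le C\eta^2G$. Young's inequality gives
$$
 \int_Q\eta^4\big(|A_aW|^2+VW^2\big)\le C\int_QG^2.
$$
Also
$\|\nabla^2(\eta^2W)\|=\|\Delta(\eta^2W)\|\le\|\eta^2A_aW\|+C\|G\|_{L^2(Q)}$. Hence
\begin{equation}\label{cacc}
 \mu(\tfrac12Q)\le C\int_Q\big(r^{-2}|\nabla W|^2+r^{-4}W^2\big).
\end{equation}

\emph{Step 2.} Let $b$ be a positive multiple of $4$. Divide $Q$ into $b^N$
\emph{children} of side $h=r/b$, and suppose that every child meets $D$. Group the
children into cubes $R$ of side $4h$. By the Poincar\'e and Sobolev inequalities,
for each $R$ there is an affine function $l$ with
$$
 h^{N/2}\|W-l\|_{L^\infty(R)}+h\|\nabla(W-l)\|_{L^2(R)}
 \le Ch^2\|\nabla^2W\|_{L^2(R)}.
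$$
Each child in $R$ contains a point where $|l|\le\tau+\|W-l\|_{L^\infty(R)}$. Compare
these points in two opposite corner children, chosen according to the signs of the
components of $\nabla l$. This gives
$\|l\|_{L^\infty(R)}+h|\nabla l|\le C(\tau+\|W-l\|_{L^\infty(R)})$. Consequently,
$$
 \int_R\big(W^2+h^2|\nabla W|^2\big)\le C\big(h^4\mu(R)+\tau^2|R|\big).
$$
We sum over $R$ and use \eqref{cacc}. With $C_1$ independent of $b$, we obtain
\begin{equation}\label{decay}
 \mu(\tfrac12Q)\le C_1^2\big(b^{-2}\mu(Q)+b^2r^{-4}\tau^2|Q|\big).
\end{equation}

\emph{Step 3.} Fix $b$ so large that
$$
 \lambda:=\max\big\{C_1/b+(1-2^{-N})^{1/2},\ (1-b^{-N})^{1/2}\big\}<1.
$$
Put $\sigma(Q)=(\mu(Q)|Q|)^{1/2}$. Let $\sigma_j$ be the sum of $\sigma(Q)$ over all
half-open $b$-adic cubes of side $r=b^{-j}$ that meet $D$. For such a cube, let
$\sigma'(Q)$ be the sum of $\sigma$ over those of its children that meet $D$. We
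bound $\sigma'(Q)$ by the Cauchy--Schwarz inequality in three cases.
\begin{itemize}
\item If $\bar Q$ meets $\Gamma\cup\{x_*\}$, we use $\sigma'(Q)\le\sigma(Q)$. These
cubes have total volume at most $Cr$, so together they contribute at most
$Cr^{1/2}$.
\item If some child misses $D$, then $\sigma'(Q)\le(1-b^{-N})^{1/2}\sigma(Q)$.
\item Otherwise \eqref{decay} holds. Since $\frac12Q$ is a union of children,
$$
 \sigma'(Q)\le\big(\mu(\tfrac12Q)|Q|\big)^{1/2}+(1-2^{-N})^{1/2}\sigma(Q)
 \le\lambda\sigma(Q)+C_1br^{-2}\tau|Q|.
$$
\end{itemize}
Thus $\sigma_0\le C$ and
$\sigma_{j+1}\le\lambda\sigma_j+C(b^{-j/2}+b^{2j}\tau)$. Let $n\ge0$ be the largest
integer with $b^n\le M^{1/10}$. For $j\le n$ we have $b^{2j}\tau\le b^{-j/2}$. Fix
$\lambda_1$ with $\max\{\lambda,b^{-1/2}\}<\lambda_1<1$. Then
$\sigma_n\le C\lambda_1^n\le CM^{-\gamma}$ for some $\gamma\in(0,\frac16]$. Finally,
$$
 \int_DV|W|\le M^{1/2}\int_D(VW^2)^{1/2}\le M^{1/2}\sigma_n\le CM^{1/2-\gamma}.
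 \qedhere
$$
\end{proof}

\subsection{Case $N=1$}

In one dimension the bending moment decays geometrically from one zero of $W$ to
the next, whatever $V$ is. The factor $\frac12$ in \eqref{half} is classical for
cubic splines that vanish at their knots \cite{BdB}.

\begin{Lemma}\label{LemOne}
If $N=1$, then $\int_\Omega V|W|\le CM^{1/3}$.
\end{Lemma}
\begin{proof}
\emph{Step 1.} Let $\Omega=(0,L)$ and let $w$ solve $w''=aw$, $w(0)=1$, $w'(0)=0$.
Then $1\le w\le C$ and $|w'|\le C$. Put $s=\int_0^xw^{-2}$ and $W(x)=w(x)U(s)$, so
that $A_aW=-w^{-3}U''$. In the variable $s$, the quadratic form of \eqref{form}
becomes $\int(\kappa U''^2+w^4VU^2)\,ds$ with $\kappa=H^{-1}w^{-4}$. We divide $U$
by $w(x_*)$ and return to the old letters. It then suffices to treat
$$
 Z=\kappa W'',\qquad Z''=\delta_{x_*}-VW\ \mbox{ in }(0,L),\qquad
 W=Z=0\ \mbox{ at }0\mbox{ and }L.
$$
Here $\delta_{x_*}$ is the Dirac measure, $L\le C$, $0\le V\le CM$ and $W(x_*)>0$.
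The function $\log\kappa$ is continuous, and its supremum norm and total variation
are at most $C$. Note that $W\in C^2$, and that $Z$ is Lipschitz and of class $C^1$
away from $x_*$.

The vector $(W,W',Z,Z')$ vanishes nowhere on $[0,x_*)$. Otherwise uniqueness for
linear ODEs would give $W(x_*)=0$. By Rolle's theorem the zeros of $W$ in $[0,x_*)$
cannot accumulate, so we may list them as $0=x_0<\dots<x_n$. Integration by parts
gives
\begin{equation}\label{sign}
 Z(x_j)W'(x_j)=\int_0^{x_j}\big(Z^2/\kappa+VW^2\big)>0\qquad(1\le j\le n).
\end{equation}
The inequality is strict because $Z=0$ on $(0,x_j)$ would force $W=0$ there. The
mirror images of these statements hold to the right of $x_*$.

\emph{Step 2.} For each component $J$ of $\{W\ne0\}$ put $Z_J=\sup_J|Z|$. We claim
that
\begin{equation}\label{sumZ}
 \sum_JZ_J\le C.
\end{equation}
We will use that a nonnegative concave function $g$ on $[0,1]$ satisfies
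\begin{equation}\label{conc}
 g(t)\ge\min\{t,1-t\}\max g.
\end{equation}

First let $J$ contain $x_*$. Then $W>0$ on $J$, and $Z\ge0$ at both ends of $J$ by
\eqref{sign} and the boundary conditions. Let $G$ be the Dirichlet Green function
of $-d^2/dx^2$ on $J$ with pole $x_*$, so that $0\le G\le L/4$. The function $Z+G$
is concave and nonnegative. Since $\int_JZ/\kappa=\int_JW''\le0$, its mean value is
at most $C$. By \eqref{conc}, $Z_J\le C$. In particular $|Z(x_n)|\le C$.

Now let $J=(x_j,x_{j+1})$, with affine coordinate $t\in(0,1)$. Changing the signs
of $W$ and $Z$ if necessary, assume that $W>0$ on $J$. Then $Z$ is concave on $J$,
and $Z(x_j)\ge0>Z(x_{j+1})$ by \eqref{sign}. Hence
$Z\ge(1-t)|Z(x_j)|-t|Z(x_{j+1})|$. Taylor's formula and $W'(x_j)\ge0$ give
\begin{equation}\label{taylor}
 \int_0^1(1-t)\frac Z\kappa\,dt\le0.
\end{equation}
Since $\int_0^1(1-t)^2dt=\frac13$ and $\int_0^1t(1-t)\,dt=\frac16$, we obtain
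\begin{equation}\label{half}
 |Z(x_j)|\le\frac12\,\frac{\sup_J\kappa}{\inf_J\kappa}\,|Z(x_{j+1})|.
\end{equation}
The product of all the ratios $\sup_J\kappa/\inf_J\kappa$ is at most the
exponential of the total variation of $\log\kappa$. Therefore
$|Z(x_j)|\le C2^{j-n}$. Applying \eqref{conc} to $Z+|Z(x_{j+1})|$ and using
\eqref{taylor}, we also get $Z_J\le C|Z(x_{j+1})|$. The same argument applies to
the right of $x_*$, and \eqref{sumZ} follows.

\emph{Step 3.} Put $h=M^{-1/3}$ and let $J$ be any component. Since $W'$ has a zero
in $J$, we have $|W'|\le CZ_J$ on $J$. The points within distance $h$ of
$\partial J$ thus contribute at most $CMh^2Z_J$ to $\int_JV|W|$. If $|J|>2h$, the
mean value theorem gives points $x'<x''$ of $J\setminus\{x_*\}$, one within distance
$h$ of each end, at which $|Z'|\le4Z_J/h$. As $W$ has one sign on $J$, the equation
for $Z$ gives
$$
 \int_{x'}^{x''}V|W|\le|Z'(x')|+|Z'(x'')|+\delta_{x_*}(J).
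$$
Summing over $J$, we find
$\int V|W|\le1+C(Mh^2+h^{-1})\sum_JZ_J\le CM^{1/3}$.
\end{proof}

\subsection{Uniqueness and global Lipschitz stability}

From now on $\gamma=\frac16$ if $N=1$, and $\gamma$ is the exponent of
Lemma~\ref{LemGen} if $N=2,3$.

\begin{Theorem}\label{ThmUni}
There is $c>0$ with the following property. If $\bd\in\mD$ and
$\delta(\bd)\le c\,\zeta^{1/2-\gamma}$, then there is exactly one equilibrium for
each tilt. If $\bu$ is the equilibrium for $(\bu^*,\bd)$ and $\tilde\bu$ is an
equilibrium for any $(\tilde\bu^*,\tilde\bd)\in\bL\times\mD$, then
\begin{equation}\label{lip}
 \|\bu-\tilde\bu\|\le C\zeta^{-2}
 \big(\|\bu^*-\tilde\bu^*\|+\|\bd-\tilde\bd\|\big).
\end{equation}
\end{Theorem}
\begin{proof}
Existence is part of Theorem~\ref{ThmQW}, so it suffices to prove \eqref{lip}. By
\eqref{proj}, $\tilde\bu$ is also an equilibrium for the targets $\bd$ and the
tilts $\tilde u_k^*+S_{\tilde\bu}(\tilde d_k-d_k)$. We may therefore assume that
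$\tilde\bd=\bd$. Write $\delta=\delta(\bd)$ and
$$
 z=y_\bu-y_{\tilde\bu},\qquad p_k=\varphi_{k,\bu}-\varphi_{k,\tilde\bu},\qquad
 h_k=u_k^*-\tilde u_k^*.
$$
Since $P_k$ is nondecreasing and nonexpansive, there are measurable functions
$\theta_k$ with values in $[0,1]$ such that
\begin{equation}\label{theta}
 u_k-\tilde u_k=\theta_k(h_k-p_k)/\zeta.
\end{equation}
With $y_t=y_{\tilde\bu}+tz$, put
$$
 a=\int_0^1f'(y_t)\,dt,\qquad g=\int_0^1tf''(y_t)\,dt,\qquad
 \tilde g=\int_0^1(1-t)f''(y_t)\,dt.
$$
Then $f'(y_\bu)-a=gz$ and $a-f'(y_{\tilde\bu})=\tilde gz$. Subtracting the state
equations, and then the adjoint equations, gives
\begin{equation}\label{diff}
 A_az=\sum_k(u_k-\tilde u_k),\qquad A_ap_k=H_kz,\qquad
 H_k:=1-g\varphi_{k,\bu}-\tilde g\varphi_{k,\tilde\bu}.
\end{equation}
We have $|g|,|\tilde g|\le\frac12\max_I|f''|$, and both functions are bounded in
$H^2(\Omega)$. So \eqref{phi} gives $\frac12\le H_k\le\frac32$,
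$\|H_k\|_{H^2}\le C$ and $\|H_k-H_1\|_{H^2}\le C\delta$. The quotients $r_k=H_k/H_1$
therefore satisfy $\frac13\le r_k\le3$ and $\|r_k-1\|_{H^2}\le C\delta$.

Put $p=p_1$ and $q_k=p_k-r_kp\in Y$. Since $A_ap_k=r_kA_ap$,
$$
 A_aq_k=2\operatorname{div}(p\nabla r_k)-p\Delta r_k.
$$
By \eqref{ell},
\begin{equation}\label{comm}
 \|q_k\|_\infty\le C\big(\|\nabla r_k\|_{L^6}+\|\Delta r_k\|\big)\|p\|_\infty
 \le C\delta\|p\|_\infty.
\end{equation}

Now consider \eqref{form} with $H=H_1$, $V=\zeta^{-1}\sum_k\theta_kr_k$ and
$M=3m/\zeta$. We test the first equation of \eqref{diff} with the Green function
$W$. Using $z=H^{-1}A_ap\in Y$ and \eqref{theta}, we obtain
$$
 p(x_*)=\mB(p,W)=\zeta^{-1}\sum_k\int_\Omega\theta_k(h_k-q_k)W.
$$
Since $\zeta^{-1}\sum_k\theta_k\le3V$, we can apply \eqref{energy}, \eqref{comm} and
Lemmas~\ref{LemGen} and~\ref{LemOne}. Taking the supremum over $x_*$ gives
$$
 \|p\|_\infty\le C\zeta^{-1}\|\bu^*-\tilde\bu^*\|
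 +C\delta\,\zeta^{\gamma-1/2}\|p\|_\infty.
$$
For small $c$ the last term is absorbed by the left-hand side. By \eqref{comm},
$\|p_k\|_\infty\le C\|p\|_\infty$ for all $k$, and \eqref{theta} yields \eqref{lip}.
\end{proof}

\begin{Remark}
For small $\zeta$, the targets of Theorem~\ref{ThmNotFS} satisfy the hypothesis of
Theorem~\ref{ThmUni}. For these targets the classical Nash equilibrium is unique for
every tilt and is a globally Lipschitz function of the tilt. Yet no rescaling of
the costs makes it fully stable.
\end{Remark}

\section{Coexistence of fully stable equilibria}

Until Theorem~\ref{ThmMain} we assume that $f$ is not affine on $I$, and we use the
notation \eqref{base}. Let $x_B$ and $r_B$ be the center and radius of $B$. Put
$$
 \Sigma=\partial B,\qquad\varrho(x)=|x-x_B|^2-r_B^2,\qquad
 E_\eps=\{x\mid|\varrho(x)|\le\eps\}.
$$
Fix an open neighborhood $U$ of $\Sigma$ with $\bar U\subset\Omega$. We always take
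$\eps\in(0,1)$ so small that $E_{2\eps}\subset U$.

The next lemma provides a change of the total control, supported in the shell
$E_\eps$, to which the adjoint states of two players respond with opposite signs.

\begin{Lemma}\label{LemHinge}
For all small $\eps$ there are nonnegative functions
$\chi_1,\dots,\chi_m\in C^2(\bar\Omega)\cap Y$ and $v_1,v_2\in C_c^\infty(\Omega)$
with the following properties, where $c$ and $C$ do not depend on $\eps$.
\begin{itemize}
\item[\rm(i)] $\|\chi_k\|_{C^2}\le C$, and $\chi_k\ge c\dist(\cdot,\Gamma)$ on
$\Omega\setminus U$. The zero set of $\chi_k$ in $\Omega$ is $E_\eps$ for $k=1,2$
and is empty for $k\ge3$.
\item[\rm(ii)] $v_1$ and $v_2$ are supported in $E_\eps$ and bounded by
$C\eps^{-2}$, and $v_1\not\equiv0$. The function $h=v_2-v_1$ satisfies
$\|Sh\|\le C$.
\item[\rm(iii)] The functions
$p_k^\circ=S\big((1+\eps\chi_kg^\circ)Sh\big)$ satisfy $p_1^\circ\ge3\eps$ and
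$p_2^\circ\le-3\eps$ on $E_{2\eps}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $w$ minimize $\|Aw\|$ among all $w\in Y$ with $w=0$ and $\partial_\nu w=1$ on
$\Sigma$. Then $A^2w=0$ in $B$ and in $\Omega\setminus\bar B$, with these Dirichlet
data on $\Sigma$ and with $w=Aw=0$ on $\Gamma$. By elliptic regularity
\cite[Chapter~2]{GGS}, $w$ is smooth up to the boundary on each side of $\Sigma$.
Put $z=Aw$. Then $z$ and $\nabla z$ are bounded on $\Omega\setminus\Sigma$, and
$$
 Az=0\ \mbox{ in }\Omega\setminus\Sigma,\qquad z=0\ \mbox{ on }\Gamma,\qquad
 |Sz|=|w|\le C\eps\ \mbox{ on }E_{2\eps}.
$$
If $z$ vanished identically in $B$, so would $w$, contrary to $\partial_\nu w=1$.
After replacing $z$ by $-z$ if necessary, we can thus fix a nonnegative
$\chi_*\in C_c^\infty(B)$, $\chi_*\not\equiv0$, with $g^\circ z>0$ on
$\supp\chi_*$.

Fix $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ on
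$[-\frac12,\frac12]$. Put $\eta_\eps=\eta(\varrho/\eps)$. Then
\begin{equation}\label{shell}
 \|S\eta_\eps\|_\infty\le C\eps,\qquad
 c\eps\le S^2\eta_\eps\le C\eps\ \mbox{ on }U.
\end{equation}
For the upper bounds, compare $S\eta_\eps$ with the radial solution of
$-\Delta\omega=\eta_\eps$ that vanishes on the boundary of a large ball centered at
$x_B$. The radial derivative of $\omega$ is $O(\eps)$. The lower bound follows from
$\int\eta_\eps\ge c\eps$ and the lower bound for the kernel of $S$ on
$\bar U\times\bar U$.

Let $\chi_0\in Y$ solve $-\Delta\chi_0=1$. It is smooth, and
$\chi_0\ge c\dist(\cdot,\Gamma)$ by Hopf's lemma. With constants $K_1,K_2>0$ chosen
below, define
\begin{gather*}
 \chi_2=\chi_0\,(|\varrho|-\eps)_+^3,\qquad\chi_1=\chi_2+K_2\chi_*,\qquad
 \chi_k=\chi_0\quad(k\ge3),\\
 h=A\big((1-\eta_\eps)z\big)-K_1\eta_\eps
  =2\nabla\eta_\eps\cdot\nabla z+z\Delta\eta_\eps-K_1\eta_\eps.
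\end{gather*}
Property (i) holds for small $\eps$. The function $h$ is smooth, supported in the
interior of $E_\eps$, and bounded by $C\eps^{-2}$. Moreover,
$Sh=z-\eta_\eps z-K_1S\eta_\eps\to z$ in $L^2(\Omega)$ as $\eps\to0$. Choose a smooth
cutoff $0\le\tilde\eta\le1$ supported in $E_\eps$ with $\tilde\eta=1$ on
$\supp\eta_\eps$. Then $v_1=(1+\|h\|_\infty)\tilde\eta$ and $v_2=v_1+h$ satisfy (ii).

It remains to prove (iii). We have
$$
 p_2^\circ=\big[Sz-S(\eta_\eps z)+\eps S(\chi_2g^\circ Sh)\big]-K_1S^2\eta_\eps.
$$
For small $\eps$ the bracket is bounded on $E_{2\eps}$ by $C_0\eps$, with $C_0$
independent of $K_1$. By \eqref{shell} we can fix $K_1$ so that
$-C\eps\le p_2^\circ\le-3\eps$ on $E_{2\eps}$. Next,
$p_1^\circ-p_2^\circ=\eps K_2S(\chi_*g^\circ Sh)$. The function
$S(\chi_*g^\circ Sh)$ converges uniformly to $S(\chi_*g^\circ z)$, which is positive
on $\bar U$. A large fixed $K_2$ gives $p_1^\circ\ge3\eps$ on $E_{2\eps}$.
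\end{proof}

\begin{Theorem}\label{ThmTwo}
Let $f$ be not affine on $I$. For every sufficiently small $\zeta$ there is
$\bd\in\mD$ with $\delta(\bd)\le C\zeta^{1/3}$ for which the game has two distinct
fully stable Nash equilibria. Consequently, there are at least two Nash equilibria
for all targets in a neighborhood of $\bd$.
\end{Theorem}
\begin{proof}
Put $\eps=K\zeta^{1/3}$. We first fix $K\ge1$ large, then take $\zeta$ small, and
finally choose an amplitude $s>0$ that is small depending on $\zeta$. The constants
$C$ in this proof are independent of $K$, $\zeta$ and $s$. Terms written as $O(s)$
may depend on $K$ and $\zeta$. We take the functions of Lemma~\ref{LemHinge} and put
$v_k=0$ for $k\ge3$.

\emph{Step 1: two candidates.} Fix $\eta_0\in C_c^\infty(\Omega)$ with
$0\le\eta_0\le1$ and $\eta_0=1$ on $U$. Put $\psi_k=\zeta\beta_k\eta_0+\eps\chi_k$.
By Lemma~\ref{LemHinge}(i), there is a boundary layer
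$$
 \Gamma_t=\{x\in\Omega\mid\dist(x,\Gamma)<t\},\qquad t=C\zeta/\eps=CK^{-3}\eps^2,
$$
such that $\psi_k>\zeta\beta_k$ on $\Omega\setminus\Gamma_t$, except that
$\psi_k=\zeta\beta_k$ on $E_\eps$ for $k=1,2$. For small $\zeta$ this layer is
disjoint from $\supp\eta_0$.

Fix $c_0>0$ with $c_0\|\cdot\|_\infty\le\|\cdot\|_Y$, and let
$$
 \mK=\{\bp\in Y^m\mid\|p_k-p_k^\circ\|_Y\le c_0\eps\mbox{ for all }k\}.
$$
This set is convex, and it is compact in $C(\bar\Omega)^m$. Its elements satisfy
$\|p_k\|_Y\le C$. For large $K$ we have $\zeta v_k\le CK^{-3}\eps\le\eps$. By
Lemma~\ref{LemHinge}(iii), every $\bp\in\mK$ then satisfies
\begin{equation}\label{signs}
 p_1-\zeta v_1\ge\eps,\qquad p_2+\zeta v_2\le-\eps\qquad\mbox{on }E_{2\eps}.
\end{equation}
For $\bp\in\mK$ define
\begin{gather*}
 \varphi_1^-=-\psi_1+s(\zeta v_1-\eta_0p_1),\qquad
 \varphi_k^-=-\psi_k+s\zeta v_k\quad(k\ge2),\\
 \varphi_k^+=\varphi_k^-+sp_k,\qquad u_k^\pm=P_k(-\varphi_k^\pm/\zeta),\qquad
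 y^\pm=y_{\bu^\pm}.
\end{gather*}
On $E_{2\eps}$ these definitions and \eqref{signs} give
\begin{align*}
 -\varphi_1^+&=\psi_1-s\zeta v_1,&
 -\varphi_1^-&=\psi_1+s(p_1-\zeta v_1)>\zeta\beta_1,\\
 -\varphi_2^-&=\psi_2-s\zeta v_2,&
 -\varphi_2^+&=\psi_2-s(p_2+\zeta v_2)>\zeta\beta_2.
\end{align*}
The function $\psi_k-\zeta\beta_k$ has a positive infimum on
$\Omega\setminus(\Gamma_t\cup E_{2\eps})$, and on all of $\Omega\setminus\Gamma_t$
if $k\ge3$. Hence, for small $s$ and all $\bp\in\mK$, we have on
$\Omega\setminus\Gamma_t$
\begin{equation}\label{pattern}
\begin{aligned}
 u_1^+&=\beta_1-sv_1,&\qquad-\varphi_k^+&>\zeta\beta_k\quad(k\ne1),\\
 u_2^-&=\beta_2-sv_2,&\qquad-\varphi_k^-&>\zeta\beta_k\quad(k\ne2).
\end{aligned}
\end{equation}
In particular $u_1^+\ne u_1^-$.

Define $\bd$ from $\varphi_1^-,\dots,\varphi_m^-$ by \eqref{pres}. For small $s$ we
have $\|\varphi_k^-\|_Y\le C\eps$. By Lemma~\ref{LemPres}, $\bd\in\mD$,
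$\delta(\bd)\le C\eps$, and $\bu^-$ is an equilibrium.

\emph{Step 2: choice of $\bp$.} Put $Z=(y^+-y^-)/s$. Let $a$ and $g$ be the mean
values of $f'$ and $f''$ on the segment from $y^-(x)$ to $y^+(x)$. Subtracting the
adjoint equations at $\bu^+$ and $\bu^-$ gives
$$
 \varphi_{k,\bu^+}=\varphi_k^-+sT_k(\bp),\qquad
 T_k(\bp):=S_{\bu^+}\big((1-g\varphi_k^-)Z\big).
$$
If $T(\bp)=\bp$, then $\varphi_{k,\bu^+}=\varphi_k^+$, and $\bu^+$ is a second
equilibrium for $\bd$. The map $T$ is continuous in the topology of
$C(\bar\Omega)^m$. By Schauder's theorem it suffices to show that
$T(\mK)\subset\mK$.

By \eqref{pattern}, $\sum_k(u_k^+-u_k^-)=s(h+\omega)$, where $\omega$ vanishes
outside $\Gamma_t$ and $|\omega|\le\zeta^{-1}\sum_k|p_k|$. Hardy's inequality and
duality give
\begin{equation}\label{hardy}
 \|w\|_{L^2(\Gamma_t)}\le Ct\|\nabla w\|,\qquad\|v\|_{H^{-1}}\le Ct\|v\|
\end{equation}
for $w\in H^1_0(\Omega)$ and for $v\in L^2(\Omega)$ vanishing outside $\Gamma_t$.
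Thus $\|\omega\|_{H^{-1}}\le Ct^2/\zeta\le CK^{-3}\eps$. Since $|\Gamma_t|\le Ct$,
we also obtain from \eqref{pattern} that
$$
 \|y^\pm-y^\beta\|_\infty\le Ct^{1/2}+O(s)\le CK^{-3/2}\eps+O(s).
$$
The same bound holds for $a-a^\circ$, $f'(y^+)-a^\circ$, $g-g^\circ$ and
$\varphi_k^-+\eps\chi_k$ in the supremum norm. Now $Z=S_a(h+\omega)$, so
$$
 \|Z-Sh\|=\big\|S_a\big((a^\circ-a)Sh+\omega\big)\big\|\le CK^{-3/2}\eps+O(s).
$$
We compare the formulas for $T_k(\bp)$ and $p_k^\circ$, using $\|Sh\|\le C$ and
$S_{\bu^+}-S=S_{\bu^+}(a^\circ-f'(y^+))S$. Uniformly on $\mK$, this gives
$$
 \|T_k(\bp)-p_k^\circ\|_Y\le CK^{-3/2}\eps+O(s).
$$
The right-hand side is at most $c_0\eps$ if $K$ is large and $s$ is small. So $T$
has a fixed point, which we now use as $\bp$.

\emph{Step 3: full stability.} Let $\mathbf w\in\mC(\bu^+)$. By \eqref{pattern},
$F_k(\bu^+)<0$ on $\Omega\setminus\Gamma_t$ for $k\ne1$. For these $k$ the component
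$w_k$ vanishes outside $\Gamma_t$, and \eqref{ell} and \eqref{hardy} give
$\|S_{\bu^+}w_k\|\le Ct\|w_k\|$. By \eqref{mon} with $j=1$,
$$
 (F'(\bu^+)\mathbf w,\mathbf w)\ge(\zeta-C\eps^2t^2)\|\mathbf w\|^2
 \ge(\zeta-C\zeta^2)\|\mathbf w\|^2.
$$
By Theorem~\ref{ThmQW}, $\bu^+$ is fully stable for small $\zeta$. The same argument
with $j=2$ applies to $\bu^-$. The two localizations of the solution map are
continuous in the targets, which proves the last assertion.
\end{proof}

We can now answer the question of the introduction.

\begin{Theorem}\label{ThmMain}
Assume {\rm(A1)--(A3)}. If $f$ is affine on $I$, then
$\dfs(\zeta)=\dun(\zeta)=\infty$ for every $\zeta$. Otherwise there are
$c,C,\gamma>0$ such that the following hold for all sufficiently small $\zeta$.
\begin{itemize}
\item[\rm(i)] $c\,\zeta^{1/2}\le\dfs(\zeta)\le C\zeta^{1/2}$. The same bounds hold
if full stability is required only after some rescaling of the costs.
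\item[\rm(ii)] $c\,\zeta^{1/2-\gamma}\le\dun(\zeta)\le C\zeta^{1/3}$. In particular,
$\dun(\zeta)/\dfs(\zeta)\to\infty$ as $\zeta\to0$.
\item[\rm(iii)] If $N=1$, then $c\,\zeta^{1/3}\le\dun(\zeta)\le C\zeta^{1/3}$.
\end{itemize}
\end{Theorem}
\begin{proof}
Theorems~\ref{ThmMon} and~\ref{ThmNotFS} give the affine case and (i).
Theorems~\ref{ThmUni} and~\ref{ThmTwo} give (ii) and (iii).
\end{proof}

\section{Concluding remarks}

Under (A1)--(A3), the equilibrium is unique for all admissible targets and all
control costs exactly when the equation is linear on the range of the states. In
every other case, full stability is first lost at disagreement of order
$\zeta^{1/2}$, and uniqueness is lost at a larger order. Both thresholds describe
the worst case over the targets. We make no claim about typical targets, or about
the distance between the two equilibria of Theorem~\ref{ThmTwo}.

For $N=2,3$ the exact order of $\dun(\zeta)$ remains open. The proof of
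Theorem~\ref{ThmUni} shows that it would be $\zeta^{1/3}$ if the estimate of
Lemma~\ref{LemOne} held in these dimensions. Our proof of that estimate uses the
ordering of the zeros of $W$ and does not extend to them.

\end{document}
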